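# Non-Standard Dispersion Models from Weighted Deviances: Counts, Underdispersion and Two Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dispersion model is non-standard if it is neither proper nor exponential. The non-standard models constructed by Labouriau are continuous, and they differ from a proper model at a single value of the index parameter. We construct models without these restrictions by weighting the Poisson or the normal deviance with a function of the observation. The index set is always $(0,\infty)$.

Weighted Poisson deviances give non-standard models for counts. Every function $\mu v(\mu)$ with $v\in C^2[0,\infty)$ and $v\ge v(0)=1$ is the unit variance function of a count model, which is non-standard apart from a one-parameter family. We also obtain count models in which every distribution has variance strictly below its mean. This is impossible for exponential dispersion models with the same index set. Among weighted Poisson deviances, the accumulated relative underdispersion is at most $\log 2$, and this constant is optimal.

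For continuous positive $V$, the weighted normal deviance $(y-\mu)^2/\{2V(y)\}$ generates a model if $V(y)=o(y^2/\log\log|y|)$, and the model is non-standard unless $V$ is constant. It has densities if $V$ is $C^2$ with isolated critical points. No model exists if $V(y)$ eventually exceeds a positive multiple of $y^2/\log\log |y|$.

## 1 Introduction

A dispersion model (DM) is a family of distributions whose likelihood for the position $\mu$ is $\exp\{-\lambda d(y;\mu)\}$, where $d$ is a unit deviance and $\lambda$ is an index of precision. The theory in Jørgensen (1997) rests on two subclasses, the proper dispersion models (PDMs) and the exponential dispersion models (EDMs). The remaining models are called non-standard (NSDMs), and Jørgensen (1997, p. 8) noted the shortage of examples.

Labouriau (2026), developing a sketch in Cordeiro et al. (2021), constructed NSDMs from deviances $d_0(y-\mu)$ whose kernels $\exp(-\lambda d_0)$ are integrable. A zero of the Fourier transform of the kernel at an index $\lambda_0$ allows the normalising function to be perturbed at that index. The resulting models are all continuous, and each coincides with a PDM for every $\lambda\neq\lambda_0$. This leaves open whether there are discrete NSDMs, and whether NSDMs can have statistical properties that the classical models lack.

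We answer both questions with weighted deviances. Weighted Poisson deviances give count NSDMs with essentially arbitrary overdispersed variance functions (Corollary 3). They also give count NSDMs that are underdispersed at every parameter value (Proposition 4), which no count EDM with index set $(0,\infty)$ can be. Weighted normal deviances give continuous NSDMs whose deviance generates no PDM on any interval of indices (Propositions 6 and 7). For each of these two classes we prove a sharp bound on how far the construction can go (Proposition 5 and Corollary 9).

Several tools come from sequential analysis. Daniels (1963) and Picard and Lefèvre (1996) studied the first crossing of a curve by a Poisson process, the latter through the polynomials of Gontcharoff (1930). The distributions in Proposition 2 are such crossing laws. The normalising equation for weighted normal deviances is a form of the first-passage equation of Shepp (1967); see Christensen et al. (2023) for recent work on it. Our non-existence proof uses the mixtures of likelihood ratios of Robbins and Siegmund (1970). To our knowledge, the use of these laws to generate NSDMs, the underdispersed models and the two bounds are new. The discrete dispersion models of Jørgensen and Kokonendji (2016) are a different notion, based on factorial cumulants.

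Section 2 fixes the definitions. Subsections 3.1 and 3.2 treat counts, and Subsections 3.3 and 3.4 treat the real line. Section 4 gives examples and states what is left open.

## 2 A Short Review of Continuous and Count Dispersion Models

Let $\mathcal Y$ be an interval with interior $\Omega$. A *unit deviance* is a function $d:\mathcal Y\times\Omega\to[0,\infty)$ that vanishes exactly when $y=\mu$. Its *unit variance function*, when defined, is $V(\mu)=1/\partial_\mu^2d(\mu;\mu)$. A DM generated by $d$ is an identifiable family
$$P_{\mu\lambda}(dy)=\exp\{-\lambda d(y;\mu)\}\,\alpha_\lambda(dy),\qquad \mu\in\Omega,\ \lambda>0,$$
where the measures $\alpha_\lambda$ solve the normalising equation
$$\int \exp\{-\lambda d(y;\mu)\}\,\alpha_\lambda(dy)=1\qquad\text{for all }\mu\in\Omega. \tag{1}$$

The model is *continuous* if $\alpha_\lambda(dy)=a(y;\lambda)\,dy$. It is a *count model* if $\mathcal Y=[0,\infty)$ and $\alpha_\lambda=\sum_{n\ge0}a(n/\lambda;\lambda)\,\delta_{n/\lambda}$. In that case the count is $N=\lambda Y$, and the dominating measure depends on $\lambda$, as it does for the Poisson EDM. In both cases $a\geq0$ is the *normalising function*.

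The model is *proper* if $a(y;\lambda)=a_0(\lambda)b(y)$ or, for general measures, if $\alpha_\lambda=a_0(\lambda)\beta$. It is an EDM if
$$d(y;\mu)=T(y)f(\mu)+g(\mu)+h(y) \tag{2}$$
with $T(y)=y$. When proving that a model is non-standard we exclude (2) for every function $T$, so our examples are not transformed EDMs either. Under (2), for fixed $y_*$ and $\mu_*$, the double difference
$$\Delta(y;\mu)=d(y;\mu)-d(y;\mu_*)-d(y_*;\mu)+d(y_*;\mu_*)$$
is the product of a function of $y$ and a function of $\mu$.

In a count EDM, the laws of $N$ for fixed $\mu$ form a convolution semigroup in $\lambda>0$ (Jørgensen, 1997, Chapter 3). They are therefore compound Poisson (Feller, 1968, Section XII.2), so $\operatorname{Var}N\ge \mathrm EN$. The binomial family avoids this inequality by restricting $\lambda$ to the integers. We call a count model *underdispersed* if $\operatorname{Var}N<\mathrm EN$ for all $\mu>0$ and all $\lambda>0$.

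## 3 The Construction of Dispersion Models from Weighted Deviances

### 3.1 Generation of Count Models via Weighted Poisson Deviances

A *weight* is a $C^2$ function $u:[0,\infty)\to(0,\infty)$ with $yu'(y)<u(y)$. Then $\theta(y)=y/u(y)$ is strictly increasing. Define
$$d_u(y;\mu)=y\log\frac{\theta(y)}{\theta(\mu)}-y+u(y)\theta(\mu).$$
This is $u(y)$ times the Poisson deviance between $\theta(y)$ and $\theta(\mu)$, so it is a unit deviance. Its unit variance function is
$$V(\mu)=\mu\left\{1-\frac{\mu u'(\mu)}{u(\mu)}\right\}^{-2}. \tag{3}$$

For fixed $\lambda>0$, put $u_n=\lambda u(n/\lambda)$ and
$$\kappa_{nk}=\binom nk\left(\frac{u_k}{u_n}\right)^k\left(1-\frac{u_k}{u_n}\right)^{n-k},\qquad c_0=1,\qquad c_n=1-\sum_{k=0}^{n-1}\kappa_{nk}c_k. \tag{4}$$
In particular,
$$c_1=\frac{u_0}{u_1},\qquad c_2=\frac{u_0(2u_1-u_0)}{u_2^2}. \tag{5}$$
The next proposition reduces the normalising equation to this recursion, which is Gontcharoff's in a rescaled form.

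**Proposition 1.** *Let $u$ be a weight.*

*(i) The only possible normalising function of a count model generated by $d_u$ is $a(n/\lambda;\lambda)=c_n n^ne^{-n}/n!$.*

*(ii) If $u$ is bounded and, for each $\lambda$, the sequence $(c_n)$ is non-negative and bounded, then this function defines a count model.*

*(iii) A count model generated by $d_u$ is never proper. It is non-standard if and only if $u$ is not affine.*

*Proof.* Any function on the lattice can be written as $a(n/\lambda;\lambda)=\tilde c_nn^ne^{-n}/n!$. With $z=\theta(\mu)$, equation (1) becomes
$$F(z):=\sum_{n\ge0}\tilde c_n\frac{(zu_n)^n}{n!}e^{-zu_n}=1,\qquad 0<z<\theta(\infty). \tag{6}$$
If the series converges uniformly in a complex disc about zero, then
$$\text{the coefficient of }z^n\text{ in }e^{zu_n}\{F(z)-1\}\text{ is }\ \frac{u_n^n}{n!}\Big(\tilde c_n+\sum_{k<n}\kappa_{nk}\tilde c_k-1\Big). \tag{7}$$

(i) Suppose that (6) holds with $\tilde c_n\geq0$. Since $\theta$ increases, $u_n\le Cn$ for $n\ge1$. Each term of (6) is at most one at a fixed point $z_0$ of the interval, so $\tilde c_nu_n^n/n!\le z_0^{-n}e^{Cz_0n}$. The series therefore converges uniformly in a small disc, where $F\equiv1$ by analyticity. Now (7) gives $\tilde c_n=c_n$.

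(ii) Take $\tilde c_n=c_n$. The series converges locally uniformly in $\mathbb C$, and the coefficient in (7) vanishes for every $n$. If the first non-zero Taylor coefficient of $F-1$ had order $n$, it would equal that coefficient. Hence $F\equiv1$.

Any count model generated by $d_u$ is identifiable. Indeed, $c_1>0$, so $1/\lambda$ is the least positive point of the support, and $P_{\mu\lambda}\{0\}=e^{-\lambda u(0)\theta(\mu)}$ then determines $\mu$.

(iii) Suppose that $a(y;\lambda)=a_0(\lambda)b(y)$. Since $a(0;\lambda)=1$, the factor $a_0$ is constant, so $a(y;1/y)=a(y;2/y)$ for all $y>0$. By (5), the two sides tend to $e^{-1}$ and $2e^{-2}$ as $y\downarrow0$. This is a contradiction.

Finally, with $y_*=0$,
$$\Delta(y;\mu)=-y\log\frac{\theta(\mu)}{\theta(\mu_*)}+\{u(y)-u(0)\}\{\theta(\mu)-\theta(\mu_*)\}.$$
The two functions of $\mu$ appearing here are linearly independent. Thus (2) forces $u(y)-u(0)$ to be a multiple of $y$. Conversely, an affine $u$ gives (2) with $T(y)=y$. ∎

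For increasing weights, the $c_n$ are probabilities.

**Proposition 2.** *Every non-decreasing weight generates a count model with a positive normalising function.*

*Proof.* Let $\Pi$ be a Poisson process of rate $z=\theta(\mu)$, and put
$$N=\min\{n\ge0:\Pi(u_n)\le n\}.$$
For $n\ge2\lambda\mu$, the mean of $\Pi(u_n)$ is at most $n\theta(\mu)/\theta(2\mu)$, and $\theta(\mu)/\theta(2\mu)<1$. Chebyshev's inequality shows that $N<\infty$ almost surely.

Since $(u_n)$ is non-decreasing, $N=n$ holds exactly when $\Pi(u_n)=n$ and $\Pi(u_k)>k$ for all $k<n$. Given $\Pi(u_n)=n$, the points are independent and uniform on $[0,u_n]$. The conditional probability $\tilde c_n$ of the second event thus does not depend on $z$, and it is at least $(u_0/u_n)^n>0$. Summing the probabilities of $\{N=n\}$ gives (6). ∎

**Corollary 3.** *Let $v\in C^2[0,\infty)$ satisfy $v\ge v(0)=1$. Then $\mu v(\mu)$ is the unit variance function of a count model, which is non-standard unless $v(\mu)=(1+\rho\mu)^2$ for some $\rho\ge0$.*

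*Proof.* The function $u(y)=\exp\int_0^y\{1-v(s)^{-1/2}\}\,ds/s$ is a non-decreasing weight, and (3) gives $V(\mu)=\mu v(\mu)$. It is affine only in the stated case. Apply Propositions 1 and 2. ∎

The exceptional models are the generalised Poisson distributions of Consul and Jain (1973).

### 3.2 Construction of Underdispersed Models

For a strictly decreasing weight we have $c_1>1$, so the $c_n$ are no longer probabilities. The terms of (4) alternate in sign, and positivity has to be proved directly.

We use the following estimate. Write $j=n-k\geq1$, and suppose that $1\le u_k/u_n\le1+\varepsilon j/n$. Then $(-1)^j\kappa_{nk}\ge0$ and
$$|\kappa_{nk}|\le\frac{n^j}{j!}\,e^{\varepsilon j}\left(\frac{\varepsilon j}{n}\right)^j=\frac{j^j}{j!}(\varepsilon e^{\varepsilon})^j. \tag{8}$$

**Proposition 4.** *Let $u\in C^2[0,\infty)$ be positive, convex and strictly decreasing, with $u(0)\le1.23\inf u$. Then $d_u$ generates an underdispersed count NSDM with a positive normalising function.*

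*Proof.* The function $u$ is a bounded weight and is not affine. Put $\varepsilon=0.23$. By convexity, for $k=n-j$,
$$0\le\frac{u_k}{u_n}-1\le\frac jn\left(\frac{u_0}{u_n}-1\right)\le\frac{\varepsilon j}n.$$
Since $\varepsilon e^\varepsilon<0.29$, the estimate (8) gives $|\kappa_{nk}|\le B_j:=0.29^jj^j/j!$. Using $j^j/j!\le e^j/\sqrt{2\pi j}$ for $j\ge4$, we obtain
$$\sum_{j\ge1}B_j\le0.29+0.17+0.11+\frac{0.79^4}{0.21\sqrt{8\pi}}<0.95.$$

Let $B_{\rm o}$ and $B_{\rm e}$ be the parts of this sum with $j$ odd and $j$ even. Suppose that $0<c_k\le1/(1-B_{\rm o})$ for all $k<n$, as is true for $n=1$. The signs of the $\kappa_{nk}$ give
$$0<1-\frac{B_{\rm e}}{1-B_{\rm o}}\le c_n\le1+\frac{B_{\rm o}}{1-B_{\rm o}}=\frac1{1-B_{\rm o}}.$$
By induction, $(c_n)$ is positive and bounded for every $\lambda$. Proposition 1 yields a count NSDM.

To prove underdispersion, put $U=zu_N$, where $z=\theta(\mu)$. The series (6) converges locally uniformly in $\mathbb C$, so we may apply $z\,d/dz$ to it once and twice. This gives $\mathrm E(N-U)=0$ and $\mathrm E(N-U)^2=\mathrm EU$. Hence
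$$\mathrm EN=\operatorname{Var}(N-U)=\operatorname{Var}N+\operatorname{Var}U-2\operatorname{Cov}(N,U).$$
The variable $U$ is a strictly decreasing function of the non-degenerate variable $N$, so the covariance is negative. Therefore $\operatorname{Var}N<\mathrm EN$. ∎

We next determine how much underdispersion these deviances allow in total. By (3), the *accumulated relative underdispersion* satisfies
$$D(y):=\int_0^y\left\{\sqrt{\frac{\mu}{V(\mu)}}-1\right\}\frac{d\mu}\mu=\log\frac{u(0)}{u(y)}.$$

**Proposition 5.** *If $d_u$ generates a count model, then $D(y)\le\log2$ for all $y$. The constant is optimal: for each $\gamma\in(0,1)$ and all sufficiently small $\delta>0$, the weight*
$$u(y)=1+\gamma(1+y)^{-\delta}$$
*generates an underdispersed count NSDM with $D(\infty)=\log(1+\gamma)$.*

*Proof.* By Proposition 1(i), we must have $c_2\ge0$. At $\lambda=1/y$, formula (5) turns this into $u(y)\ge u(0)/2$.

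For the stated weight, write $r=u_k/u_n$, so that $1\le r\le1+\gamma$ for $k<n$. In particular, $|\kappa_{n0}|\le\gamma$. We claim that, for small $\delta$ and all $n$ and $\lambda$,
$$\sum_{k=1}^{n-1}|\kappa_{nk}|<\frac{1-\gamma}2. \tag{9}$$
Given (9), induction in (4) shows that $0<c_n\le2$. Proposition 1 and the last paragraph of the preceding proof then apply.

To prove (9), put $s=(1-\gamma)/4$ and $q=1-s$, so that $2s+\gamma<q$. Choose $\eta\in(0,1)$ with $s^{-\eta}(2s+\gamma)\le q$ and $q^{1/\eta}<s$. Terms with $1\le k<\eta n$ occur only when $n>1/\eta$, and their sum is at most
$$\sum_{k<\eta n}\binom nk2^k\gamma^{n-k}\le s^{-\eta n}(2s+\gamma)^n\le q^n<s.$$
For $k\ge\eta n$, the inequality $|yu'(y)|\le\delta u(y)$ gives
$$r-1\le r\log r\le2\delta\log\frac nk\le\frac{2\delta}\eta\cdot\frac{n-k}n.$$
By (8) with $\varepsilon=2\delta/\eta$, these terms sum to at most $\sum_{j\ge1}(\varepsilon e^{1+\varepsilon})^j$. This is less than $s$ when $\delta$ is small, which proves (9). ∎

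### 3.3 Generation of Dispersion Models via Weighted Normal Deviances

Let $V:\mathbb R\to(0,\infty)$ be continuous, and define
$$d_V(y;\mu)=\frac{(y-\mu)^2}{2V(y)},\qquad V^*(r)=\max_{|y|\le r}V(y).$$
Thus $2d_V$ is Neyman's chi-square distance, and its unit variance function is $V$. Consider the condition
$$\int_1^\infty\exp\left\{-\frac{\lambda r^2}{V^*(r)}\right\}\frac{dr}r<\infty\qquad\text{for every }\lambda>0. \tag{10}$$
Comparing the integrand with its bounds on the intervals $[2^k,2^{k+1}]$ shows that (10) is equivalent to
$$\sum_{k\geq 0}\exp\{-\lambda4^k/V^*(2^k)\}<\infty\qquad\text{for every }\lambda>0. \tag{11}$$
In particular, it implies $V(y)=o(y^2)$.

**Proposition 6.** *Under (10), $d_V$ generates a DM on $\mathbb R$. If, in addition, $V$ is $C^2$ with $V'\ne0$ outside a locally finite set, then this model is continuous and its normalising function is positive almost everywhere.*

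*Proof.* Under $\mathbb P_\mu$, let $X$ be a Brownian motion with drift $\mu$, started at zero. Put
$$\tau=\inf\{t>0:tV(X_t/t)\ge\lambda\},\qquad Y=X_\tau/\tau.$$

*Existence.* Under $\mathbb P_0$, the process $W_s=sX_{1/s}$ is a Brownian motion. Fix $\varepsilon>0$, and let $E_k$ be the event that $|W|$ reaches $2^k$ by time $V^*(2^{k+1})/\varepsilon$. Its probability is at most $2\exp[-\varepsilon4^k/\{2V^*(2^{k+1})\}]$. By (11), almost surely only finitely many $E_k$ occur.

If $V^*(|W_s|)\ge\varepsilon s$ and $2^k\le|W_s|<2^{k+1}$, then $E_k$ occurs. Hence $|W_s|$, and with it $s$, is bounded on the set $\{s:V^*(|W_s|)\ge\varepsilon s\}$. We conclude that
$$tV^*(|X_t|/t)\longrightarrow0\quad\text{as }t\downarrow0,\ \text{almost surely}. \tag{12}$$
This also holds under $\mathbb P_\mu$, which is equivalent to $\mathbb P_0$ on bounded time intervals. Thus $\tau>0$. Since $X_t/t\to\mu$ as $t\to\infty$, we also have $\tau<\infty$. By continuity, $\tau=\lambda/V(Y)$.

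Wald's identity gives the likelihood ratio of the stopped process as
$$\exp(\mu X_\tau-\mu^2\tau/2)=\exp\{\lambda d_V(Y;0)-\lambda d_V(Y;\mu)\}.$$
Therefore $\alpha_\lambda(dy)=e^{\lambda d_V(y;0)}\,\mathbb P_0(Y\in dy)$ solves (1).

*Identifiability.* Put $\xi=\tau(Y-\mu)$. Equation (1) says that, under $P_{\mu\lambda}$,
$$\mathrm E\exp(z\xi-z^2\tau/2)=1\qquad\text{for all real }z.$$
Where $|Y-\mu|\le1$, both $\tau$ and $\xi$ are bounded, and elsewhere $\tau\le|\xi|$. Taking $z=\pm1$ shows that $\xi$ and $\tau$ have exponential moments. Differentiation at $z=0$ gives $\mathrm E\xi=0$ and $\mathrm E\xi^2=\mathrm E\tau$, that is,
$$\mu=\frac{\mathrm E\{Y/V(Y)\}}{\mathrm E\{1/V(Y)\}},\qquad\lambda=\frac{\mathrm E\{1/V(Y)\}}{\mathrm E\{(Y-\mu)^2/V(Y)^2\}}.$$

*Absolute continuity.* The variable $Y$ has no atoms, because $Y=y$ prescribes the value of $X$ at the fixed time $\lambda/V(y)$. It therefore suffices to work near a point outside the exceptional set. There $y\mapsto\lambda/V(y)$ has a local $C^2$ inverse $\psi$, defined near a small interval $[t_1,t_2]$.

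Put $Z_t=X_t-t\psi(t)$. Given the past up to $t_1$, the Cameron–Martin theorem shows that the law of $Z$ on $[t_1,t_2]$ is equivalent to that of a Brownian motion started at $Z_{t_1}$. If $Y\in\psi((t_1,t_2))$, then $Y=\psi(\tau)$ and $\tau$ is the first zero of $Z$ after $t_1$. This zero has an absolutely continuous law, and hence so does $Y$ on that interval.

*Positivity.* There are $\varepsilon>0$ and a choice of sign such that $tV(X_t/t)<\lambda$ whenever $t\in[t_1,t_2]$ and $0<\pm Z_t<\varepsilon$. Suppose the sign is $+$; the other case is symmetric. A Brownian motion started in $(0,\varepsilon)$ leaves that interval through zero at a time with strictly positive density. It is thus enough to show that $\{\tau>t_1,\ 0<Z_{t_1}<\varepsilon\}$ has positive probability.

Fix $y_1$ with $0<t_1\{y_1-\psi(t_1)\}<\varepsilon$. By (12), we can choose $t_0<t_1$ so small that $t_0V^*(|y_1|)<\lambda$ and, with positive probability, both $\tau>t_0$ and $t_0V^*(|X_{t_0}|/t_0)<\lambda$. On this event, take a continuous path $x(t)$ for which $x(t)/t$ moves quickly and monotonically from $X_{t_0}/t_0$ to $y_1$, and then remains there until $t_1$. This path lies in the open set $\{tV(x/t)<\lambda\}$, and Brownian motion stays uniformly close to it with positive probability. ∎

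These deviances cannot be obtained from a proper model by changing the normalising function.

**Proposition 7.** *Suppose that $V$ is not constant and $V(y)=o(y^2)$. Then $d_V$ is not of the form (2), and there is no non-degenerate interval of indices on which (1) has a solution $\alpha_\lambda=a_0(\lambda)\beta$.*

*Proof.* With $y_*=\mu_*=0$,
$$\Delta(y;\mu)=-\mu\,\frac y{V(y)}+\frac{\mu^2}2\left\{\frac1{V(y)}-\frac1{V(0)}\right\}.$$
If this is a product, then $1/V(y)-1/V(0)$ is a multiple of $y/V(y)$. Thus $V$ is affine, and being positive it is constant. This excludes (2).

Now suppose that $\beta$ exists. It is locally finite by (1). By uniqueness of Laplace transforms, the image of $\beta$ under $d_V(\cdot;\mu)$ does not depend on $\mu$. With $\sigma=\sqrt V$, the finite quantity
$$G(r)=\beta\{y:|y-\mu|\le r\sigma(y)\}$$
is therefore free of $\mu$. Multiply by $\phi(\mu)$, where $\phi\in C_c^\infty(\mathbb R)$ and $\int\phi=0$, and integrate. For $0<r\le1$ only a fixed compact set of values of $y$ contributes, since $\sigma(y)=o(|y|)$. Taylor's formula gives
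$$0=\int\!\!\int_{y-r\sigma(y)}^{y+r\sigma(y)}\phi(\mu)\,d\mu\,\beta(dy)=2r\int\phi\sigma\,d\beta+\frac{r^3}3\int\phi''\sigma^3\,d\beta+O(r^5).$$
Both coefficients vanish for every such $\phi$. The first shows that $\sigma\,d\beta$ is a positive multiple of Lebesgue measure. The second then shows that the distribution $V''$ is constant. So $V$ is a positive polynomial that is $o(y^2)$, and hence is constant, a contradiction. ∎

### 3.4 A Lower Bound on the Growth of the Deviance

The failure of the stopping construction would not by itself exclude other solutions of (1). The following obstruction applies to all of them.

**Proposition 8.** *Let $\ell(r)=\sup_{y\ge r}y/V(y)$. If (1) has a solution for $d_V$ at the index $\lambda$, then*
$$\sum_{k\ge0}\exp\{-4\lambda2^k\ell(2^k)\}<\infty.$$
*The same holds with $V(-y)$ in place of $V(y)$.*

*Proof.* Denote the terms of the series by $w_k$, and put $\mu_k=2^{k+1}$. By (1), the likelihood ratios
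$$f_k(y)=\exp\{\lambda\mu_k(y-2^k)/V(y)\}$$
have integral one under $P_{0\lambda}$. Also, $f_k(y)\to0$ as $k\to\infty$ for each $y$.

Fix $y$ and write $x=\lambda y/V(y)$. If $y\le2^k$ or $\mu_kx\le1$, then $f_k(y)\le e$. Otherwise $x\le\lambda\ell(2^k)$, so $w_k\le e^{-2\mu_kx}$ and $w_kf_k(y)\le e^{-\mu_kx}$. The terms of this second kind sum to at most $\sum_{j\ge0}\exp(-2^j)<1$. For every finite set $I$ of indices, therefore,
$$\sum_{k\in I}w_kf_k(y)\le e\sum_{k\in I}w_k+1.$$

If $\sum w_k=\infty$, choose finite sets $I_m\subset[m,\infty)$ with $\sum_{I_m}w_k\ge1$. The averages $\sum_{I_m}w_kf_k/\sum_{I_m}w_k$ have integral one, are bounded by $e+1$, and tend to zero pointwise. This contradicts dominated convergence. The last assertion follows by reflection. ∎

**Corollary 9.** *Let $V$ be continuous and positive on $\mathbb R$.*

*(i) If $V(y)=o(y^2/\log\log|y|)$ as $|y|\to\infty$, then $d_V$ generates a DM, which is non-standard unless $V$ is constant.*

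*(ii) If $V(y)\ge Cy^2/\log\log y$ for some $C>0$ and all large $y$, then $d_V$ generates no DM.*

*(iii) If $V(y)/|y|$ is eventually monotone in each tail, then $d_V$ generates a DM if and only if (10) holds.*

*Proof.* (i) The function $V^*$ satisfies the same bound, so the integrand in (10) is eventually at most $1/\{r(\log r)^2\}$. Apply Propositions 6 and 7.

(ii) For large $r$ we have $\ell(r)\le(\log\log r)/(Cr)$. The terms in Proposition 8 are then eventually at least $(k\log2)^{-4\lambda/C}$, and their sum diverges for $\lambda\le C/4$.

(iii) Only necessity remains to be proved. In a tail where $V(y)/|y|$ is non-increasing in $|y|$, we have $V(y)=O(|y|)$. In a tail where it is non-decreasing, $V$ increases with $|y|$, and Proposition 8 gives $\sum_k\exp\{-\lambda4^k/V(\pm2^k)\}<\infty$ for every $\lambda$, with the sign of that tail. Now $V^*(2^k)$ is at most the largest of a multiple of $2^k$ and the values $V(\pm2^k)$ from tails of the second kind. This proves (11). ∎

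## 4 Discussion and Examples

The first example shows that the underdispersion in Proposition 4 can be substantial.

**Example 10.** For an integer $p\ge2$, let
$$u(y)=1+0.23\{(1+y^p)^{1/p}-y\}.$$
This function is smooth and convex, and it decreases strictly from $1.23$ to $1$. For $y<1$, as $p\to\infty$, we have $u(y)\to1+0.23(1-y)$ and $u'(y)\to-0.23$. By (3), for large $p$ the resulting underdispersed model has $V(\mu)<2\mu/3$ at $\mu=0.99$.

The next example is a continuous NSDM with an explicit normalising function.

**Example 11.** Let $V(y)=1+|y|$. Then $\tau$ is the exit time from the triangle $t+|x|<\lambda$, a problem solved by Anderson (1960). Let $p_t$ be the $N(0,t)$ density. Under $\mathbb P_0$, the density of the surviving paths at time $t<\lambda$ is
$$Q(t,x)=\sum_{k\in\mathbb Z}(-1)^ke^{2k^2\lambda}p_t(x-2k\lambda).$$
Indeed, this function solves the heat equation with the right initial condition, and it vanishes on the sides of the triangle. On $x=\lambda-t$, for instance, the terms $k$ and $1-k$ cancel. The density of the exit time through that side is
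$$-\tfrac12\partial_xQ(t,\lambda-t)=\frac{\lambda}{\sqrt{2\pi t^3}}\sum_{j\ge0}(-1)^j(2j+1)\exp\left\{(2j^2+2j+1)\lambda-\frac{(2j+1)^2\lambda^2}{2t}-\frac t2\right\}.$$
Change variables by $t=\lambda/(1+y)$, and apply Jacobi's identity $\sum_{j\ge0}(-1)^j(2j+1)q^{j(j+1)/2}=\prod_{n\ge1}(1-q^n)^3$ with $q=e^{-4\lambda y}$. By symmetry, the NSDM has density
$$\sqrt{\frac\lambda{2\pi(1+|y|)}}\ \prod_{n\ge1}\left(1-e^{-4n\lambda|y|}\right)^3\ \exp\left\{-\frac{\lambda(y-\mu)^2}{2(1+|y|)}\right\}.$$
The infinite product is the exact correction to the saddlepoint approximation.

Count NSDMs also exist outside the weighted class.

**Example 12.** Fix $0<\rho<1$. Put $m=(1-\rho)\mu+\rho y$ and $d(y;\mu)=y\log(y/m)-y+m$. The identity of Jensen (1902),
$$\sum_{n\ge0}\frac{(z+\rho n)^n}{n!}e^{-z-\rho n}=\frac1{1-\rho},\qquad z>0,$$
shows that $a(n/\lambda;\lambda)=(1-\rho)n^ne^{-n}/n!$ solves (1). The distributions are those of Jain (1975). The model is not proper, by the argument in Proposition 1(iii). It is not of the form (2), because $\partial_y\partial_\mu d=-(1-\rho)^2\mu/m^2$ does not factorise. It is thus a count NSDM with the quasi-Poisson unit variance function $\mu/(1-\rho)^2$.

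The two bounds have a limited scope. Proposition 5 concerns the deviances $d_u$, Corollary 9 concerns the deviances $d_V$, and both use the full index set $(0,\infty)$. We have not characterised all weights for which the recursion (4) stays non-negative. Nor have we determined how underdispersed a count model with an arbitrary unit deviance can be.
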